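\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Superlinear Convergence of Cyclic Steepest Descent\\ for Nonquadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent performs one exact line search and keeps the resulting
stepsize for $m$ gradient updates. On a strictly convex quadratic in $n<2m$
variables it is known to converge doubly exponentially from almost every
initial point. We prove that doubly exponential convergence persists for
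generic smooth nonquadratic functions, in every dimension and in the whole
range $n<2m$. If the Hessian at the minimizer has simple positive eigenvalues
and certain third derivatives are nonzero, the initial points with this
behavior have density one at the minimizer. The nonlinear terms change the
rate. For $n\ge3$ and a set of initial points of density one, $n-1$ cycles can
at best square the error, and long cycles do exactly that. We also give a
cubic polynomial for which doubly exponential convergence fails on an open
set, so the quadratic theorem does not extend verbatim. The proof reduces a
cycle to a piecewise linear map and uses an entropy inequality to show that
most orbits avoid the regions where this reduction breaks down.
\end{abstract}

\section{Introduction}

For a smooth function $f$ on $\R^n$, cyclic steepest descent (CSD) with cycle
length $m$ is the iteration
\begin{equation}\label{eq:csd}
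 x_{t+1}=x_t-\alpha_\ell\nabla f(x_t),\qquad m\ell\le t<m(\ell+1),
\end{equation}
where $\alpha_\ell$ comes from an exact line search at $x_{m\ell}$. Its only
memory is one scalar, yet on quadratics it can converge superlinearly. We ask
whether this survives when $f$ is not quadratic. For generic $f$ it does, at a
rate that the third derivatives limit.

The method is one of the gradient methods with retards of Friedlander,
Mart\'inez, Molina, and Raydan~\cite{fmmr}. From a simplified model of the
quadratic case, Dai and Fletcher~\cite{df} predicted superlinear convergence
for $n<2m$. Li and Wang~\cite{lw}, extending a two-dimensional argument of
Shen, Li, and Dai, classified all orbits for quadratics with two distinct
eigenvalues. They found an exceptional cone of linear convergence (see
also~\cite{lw2}) and the exact doubly exponential rate of the other
nonterminating orbits. Gu~\cite[Theorem~2.1]{gu} proved almost-everywhere
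doubly exponential convergence for every strictly convex quadratic with fewer
than $2m$ distinct eigenvalues, and later treated cyclic Ritz
steps~\cite{gu2}. All these theorems concern quadratics. For general
functions, Dai and Liao~\cite{dl} and Dai, Hager, Schittkowski, and
Zhang~\cite{dhsz} proved local $R$-linear convergence of the related
Barzilai--Borwein and cyclic Barzilai--Borwein methods. We know of no earlier
theorem giving superlinear convergence of CSD from typical initial points of a
nonquadratic function.

A linear rate can be transferred from the quadratic model by comparing a
bounded number of steps. The superlinear rate of CSD cannot. It depends on
ratios between error components that become as small as powers of the error,
so the second-order terms of $\nabla f$ can overwrite the small components.
This destroys the constant Jacobian on which Gu's proof rests.

We prove three results. Theorem~\ref{thm:main} gives doubly exponential
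convergence for all $n<2m$, from a set of initial points of density one at the
minimizer, under an explicit open and dense condition on the third-order
Taylor polynomial. Proposition~\ref{prop:rate} bounds the rate and determines
it for long cycles, where it is strictly slower than on the quadratic model.
Proposition~\ref{prop:example} shows that Gu's almost-everywhere conclusion is
false for a cubic polynomial in three variables.

Section~\ref{sec:cycle} computes one cycle in logarithmic coordinates.
Section~\ref{sec:model} proves a counting estimate for the resulting piecewise
linear model, Section~\ref{sec:main} deduces the convergence theorem, and
Section~\ref{sec:rates} gives the sharp rate and the counterexample.

Several ingredients come from earlier work. Our model is that of Dai and
Fletcher with a cap added. The first cycles, in which $f$ is nearly quadratic,
are handled with Gu's Jacobian identity and a variant of the thin-band estimate
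in~\cite{gu}. Controlling singularities by a weighted count of itineraries is
familiar from piecewise expanding maps; see Tsujii~\cite{tsujii}. Our map is
not uniformly expanding after normalization, and we obtain the count from the
variational principle and Ruelle's inequality~\cite{walters,ruelle}.

\section{Cyclic Steepest Descent in Logarithmic Coordinates}
\label{sec:cycle}

Let $f$ be $C^4$ near a stationary point with positive definite Hessian. After
a translation and a rotation, this point is $0$, $f(0)=0$, and
$\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Thus $x_t$ is
the error. The stepsize $\alpha(u)$ at a point $u$ is the first positive
stationary point of $\alpha\mapsto f(u-\alpha\nabla f(u))$; for strongly convex
$f$ it is the usual exact step. An orbit that reaches $0$ stays there. A set
has \emph{density one} at $0$ if its share of the volume of the Euclidean ball
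$\{\norm{x}<r\}$ tends to $1$ as $r\to0$. We use two conditions:
\begin{itemize}
\item[(H1)] $0<\lambda_1<\dots<\lambda_n$;
\item[(H2)] $\eta_{ij}:=\frac12\partial_i\partial_j^2f(0)\ne0$ for all $i\ne j$.
\end{itemize}
Throughout, $2m>n$, and we put
\[
 N=n-1,\qquad \nu=2m-1\ge n.
\]
Unless stated otherwise, constants depend only on $f$ and $m$.

The function $r^{-2}f(r\,\cdot)$ differs from the quadratic part of $f$ by
$O(r)$ in $C^2$ on bounded sets. By the implicit function theorem,
\begin{equation}\label{eq:alpha}
 \alpha(u)-\alpha^{\rm q}(u)=O(\norm u),\qquad
 \nabla(\alpha-\alpha^{\rm q})(u)=O(1),\qquad
 \alpha^{\rm q}(u):=\frac{\sum_k\lambda_k^2u_k^2}{\sum_k\lambda_k^3u_k^2}.
\end{equation}
In particular $\norm{x_{t+1}}\le C\norm{x_t}$ near $0$.

In all the lemmas we assume $n\ge3$, (H1), and either $2m=n+1$ or (H2).
Note that $m\ge3$ if $2m\ne n+1$. Define local coordinates $\xi$ by
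\[
 u_k=\xi_k+\sum_{i\ne k}\beta_{ki}\xi_i^2,\qquad
 \beta_{ki}=\frac{\eta_{ki}}{\lambda_i-\lambda_k}.
\]
To second order, the $\xi$-axes are the curves from which one line search
reaches the minimizer. Put
\[
 z_k=-\log|\xi_k|,\qquad D=\min_kz_k,\qquad y=z-D\one,\qquad |y|=\sum_ky_k,
\]
where $\one=(1,\dots,1)$. Then $\norm u\asymp e^{-D}$, and we call the $y_k$
\emph{gaps}. Let $z_i$ be the smallest and $z_j$ the second smallest
coordinate; we say that $i$ \emph{leads}. Set
\[
 \rho_{ik}=1-\frac{\lambda_k}{\lambda_i},\qquad
 \sigma_{ij}=-\frac{\lambda_j^2\rho_{ij}}{\lambda_i^2},\qquad
 \zeta_{ij}=-\frac{\eta_{ij}\lambda_j\rho_{ij}^{2m-2}}{\lambda_i^2},
\]
except that $\zeta_{ij}:=1$ when $2m=n+1$. Finally, let
\[
 U=2mz_j-\nu z_i-m\log|\sigma_{ij}|,\qquad V=2z_j-\log|\zeta_{ij}|,
\]
and
$C_0=3+\max_{i\ne j}(2m\lvert\log|\rho_{ij}|\rvert+\lvert\log|\zeta_{ij}|\rvert)$.
We call $z$ \emph{$R$-regular} if
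\begin{equation}\label{eq:regular}
 y_j\ge R,\qquad y_k-y_j\ge R\ \ (k\ne i,j),\qquad |U-V|\ge R,\qquad
 \max_ky_k\le D+C_0.
\end{equation}
Its \emph{type} is \emph{free} if $U<V$ and \emph{capped} if $U>V$. For fixed
$i$, $j$, and type, the $R$-regular points form a convex set. A prime denotes
the value after one cycle.

\begin{lemma}[Cycle update]\label{lem:cycle}
Let $R$ be large and let $z$ be $R$-regular. If $2m=n+1$, assume also that $z$
is free. For every choice of the signs of $\xi$,
\begin{equation}\label{eq:cycle}
 z_k'=z_k-m\log|\rho_{ik}|+O(e^{-R})\quad(k\ne i),\qquad
 z_i'=\min\{U,V\}+O(e^{-R}),
\end{equation}
and the $z$-gradients of the error terms are $O(e^{-R})$. The signs of $\xi'$
depend only on those of $\xi$, on $i$ and $j$, and on the type. Moreover, $j$
leads at $z'$, and $\max_ky_k'\le D'+C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Write $O_1(w)$ for a function whose value and $z$-gradient are both $O(w)$.
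These bounds obey the usual rules for sums and products. Put
$\varepsilon=e^{-R}$, $a=|\xi_i|$, and $b=|\xi_j|$. By \eqref{eq:regular},
\[
 b\le\varepsilon a,\qquad |\xi_k|\le\varepsilon b\quad(k\ne i,j),\qquad
 a^2\le C|\xi_k|\quad\text{for all }k.
\]
Since $n\ge3$, it follows that $a^2\le C\varepsilon b$ and $a\le\varepsilon$.
Hence $u_k=\xi_k(1+O_1(\varepsilon))$ for $k=i,j$, and
$u_k=O_1(\varepsilon b)$ otherwise. Equation~\eqref{eq:alpha} gives
\begin{equation}\label{eq:theta}
 \theta:=1-\alpha\lambda_i
 =\sigma_{ij}(\xi_j/\xi_i)^2(1+O_1(\varepsilon))+O_1(a)=O_1(\varepsilon).
\end{equation}

Let $u^1,\dots,u^m$ be the points of the cycle. For $k\ne i$ we have
$u_k=\xi_k+\beta_{ki}\xi_i^2+O_1(\varepsilon a^2)$ and
$\partial_kf(u)=\lambda_ku_k+\eta_{ki}\xi_i^2+O_1(\varepsilon a^2)$. Because
$\rho_{ik}\beta_{ki}=\eta_{ki}/\lambda_i$, the terms in $\xi_i^2$ cancel in the
first update, and
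\[
 u_k^1=\rho_{ik}\xi_k(1+O_1(\varepsilon))\qquad(k\ne i).
\]
Also $u_i^1=\theta u_i+O_1(a^2)=O_1(\varepsilon b)$. Thus
$\partial_kf(u^1)=\lambda_ku_k^1+O_1(b^2)$ for all $k$. Solving the line-search
identity $\nabla f(u^1)\cdot\nabla f(u)=0$ for $\partial_if(u^1)$ now gives
\[
 u_i^1=\sigma_{ij}\xi_j^2\xi_i^{-1}(1+O_1(\varepsilon)).
\]

For $1\le q<m$, induction shows that $u^q_j=O_1(b)$, that the other components
of $u^q$ are $O_1(\varepsilon b)$, and that
\[
 u_k^{q+1}=(1-\alpha\lambda_k)u_k^q+O_1(b^2)\quad(k\ne i),\qquad
 u_i^{q+1}=\theta u_i^q-\frac{\eta_{ij}}{\lambda_i}(u_j^q)^2
 +O_1(\varepsilon b^2).
\]
As $b^2\le C\varepsilon|\xi_k|$, we get
$\xi_k'=\rho_{ik}^m\xi_k(1+O_1(\varepsilon))$ for $k\ne i$. Using
$\xi_i'=u_i^m-\beta_{ij}(u_j^m)^2+O_1(\varepsilon b^2)$ and
$\beta_{ij}=-\eta_{ij}/(\lambda_i\rho_{ij})$, we also get
\[
 \xi_i'=\theta^{m-1}u_i^1
 -\frac{\eta_{ij}\lambda_j\rho_{ij}^{2m-2}}{\lambda_i^2}\xi_j^2
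 +O_1(\varepsilon b^2).
\]
By \eqref{eq:theta},
\[
 \theta^{m-1}u_i^1
 =\sigma_{ij}^m\xi_j^{2m}\xi_i^{-\nu}(1+O_1(\varepsilon))
 +O_1(\varepsilon^{m-2}b^2).
\]
The monomial here has modulus $e^{-U}$. In the free case
$b^2\le C\varepsilon e^{-U}$, so it equals $\xi_i'$ up to a factor
$1+O_1(\varepsilon)$. In the capped case $m\ge3$ and
$e^{-U}\le C\varepsilon b^2$, so
$\xi_i'=\zeta_{ij}\xi_j^2(1+O_1(\varepsilon))$. This proves \eqref{eq:cycle}
and the assertion on signs.

Each of $U$, $V$, and $z_k$ $(k\ne i,j)$ is at least $z_j+R-C$, so $j$ leads
next. We have $z_i'\le V+1\le2D'+C_0$ by the choice of $C_0$. For $k\ne i$,
$z_k'\le2D+C\le2D'$, because $D'\ge D+R-C$.
\end{proof}

\section{Capped Gap Dynamics and an Entropy Bound}
\label{sec:model}

Dropping the bounded terms in \eqref{eq:cycle} leaves a model that depends only
on $m$ and $n$. A \emph{state} is a triple $(y,D,c)$ with
\[
 y\in[0,\infty)^n\setminus\{0\},\qquad \min_ky_k=0,\qquad
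 \max_ky_k\le D\le\infty,\qquad c\in[0,1]^n.
\]
A \emph{step} chooses $i$ with $y_i=0$, chooses $j\ne i$ with
$y_j=\min_{k\ne i}y_k$, and sets
\begin{equation}\label{eq:model}
 D'=D+y_j,\qquad y_k'=y_k-y_j\quad(k\ne i),\qquad y_i'=\min\{\nu y_j,D'\}.
\end{equation}
It is free if $\nu y_j\le D'$ and capped if $\nu y_j\ge D'$; at equality either
type is allowed. With $p=1+\sum_{k\ne i}c_k\in[1,\nu]$, define
\begin{equation}\label{eq:c}
 \begin{array}{llll}
 \text{free:}&c_i'=p/\nu,&c_k'=c_k\quad(k\ne i),&J=\nu;\\[2pt]
 \text{capped:}&c_i'=1,&c_k'=0\quad(k\ne i),&J=p.
 \end{array}
\end{equation}
The result is again a state.

The vector $c$ describes a tangent hyperplane $dD=\sum_{k\ne i}c_k\,dy_k$.
On this hyperplane
\[
 dD'=\sum_{k\ne i,j}c_k\,dy_k'+p\,dy_j.
\]
Hence the step maps it onto the hyperplane $dD'=\sum_{k\ne j}c_k'\,dy_k'$, with
absolute Jacobian $J$ in the gap coordinates. A capped step is singular on
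$\R^n$, but it is nonsingular on these hyperplanes.

A step is \emph{tied} if $y_j=0$ or $j$ is not unique. Fix a function
$\Lambda(i,j)\in\{1,\dots,N\}$. An untied step gets the \emph{label}
$\Lambda(i,j)$, and a tied step may get any label in $\{1,\dots,N\}$. The
\emph{record} of a step consists of $i$, $j$, the type, the label, the ratio
$|y'|/|y|$, and the normalized states $(y/|y|,|y|/D,c)$ before and after it.
The records of all steps form a compact set $\Gamma$.

A \emph{$\delta$-path} of length $L$ is a sequence of triples
$(y^\ell,D_\ell,c^\ell)$, $0\le\ell\le L$, with $c^\ell\in[0,1]^n$, together
with indices, types, and labels, such that each record is within $\delta$ of an
element of $\Gamma$ with the same discrete entries. Put $s=N-\frac12$ and
\[
 Z_L(\delta)=\sum_{w\in\{1,\dots,N\}^L}\ \sup\,
 \frac{(|y^L|/|y^0|)^s}{J_0\cdots J_{L-1}},
\]
where the supremum is over $\delta$-paths with label word $w$, and is zero if
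there are none.

\begin{lemma}[Weighted count]\label{lem:count}
There are $\delta,\gamma,C>0$, depending only on $m$ and $n$, such that
$Z_L(\delta)\le Ce^{-4\gamma L}$ for all $L$ and all $\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There are finitely many $\Lambda$, so fix one. The sequence $Z_L(\delta)$ is
submultiplicative, and $Z_L(\delta)\to Z_L(0)$ as $\delta\to0$ by compactness.
It therefore suffices to show that $\lim_LL^{-1}\log Z_L(0)<0$.

Let $\Omega\subset\Gamma^{\mathbb N}$ be the compact space of record sequences
of infinite exact paths. The function $\varphi=s\log(|y'|/|y|)-\log J$ of the
first record is continuous. For each admissible word of length $L$, take a
point of $\Omega$ attaining the supremum in $Z_L(0)$, with mass proportional to
that supremum. Average this probability measure over the first $L$ shifts. Any
weak limit $P$ is shift invariant and satisfies
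\[
 \lim_LL^{-1}\log Z_L(0)\le h(P)+\int\varphi\,dP,
\]
where $h(P)$ is the entropy rate of the labels. This is Misiurewicz's proof of
the variational principle~\cite[Theorem~9.10]{walters}, applied to the
partition of $\Omega$ by the first label, whose cells are open and closed. By
ergodic decomposition, it remains to prove that the right side is negative for
every ergodic $P$.

\emph{Measures with ties.} After a tied step, $y$ has two zero entries and
never changes again. If ties have positive probability, then almost every step
has $y_j=0$ and is free. Hence
$h(P)+\int\varphi\,dP\le\log N-\log\nu<0$.

\emph{Measures without ties.} Put $\chi=\int\log(|y'|/|y|)\,dP$. By ergodicity,
either $D=\infty$ almost surely or $D<\infty$ almost surely. In the first case
$|y'|=|y|+(\nu-N)y_j>|y|$. In the second, $D/|y|$ is stationary, so $\chi$ is
also the growth rate of $D$, and $D'>D$. Thus $\chi>0$ in both cases. We prove
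\begin{equation}\label{eq:ruelle}
 h(P)\le\int\log J\,dP-N\chi,
\end{equation}
which gives $h(P)+\int\varphi\,dP\le-\chi/2<0$.

Each step acts linearly on $(y_k)_{k\ne i}\in\R^N$ if $D=\infty$, and on
$((y_k)_{k\ne i},D)\in\R^n$ otherwise. Let $H$ be the whole space in the first
case, and the hyperplane $D=\sum_{k\ne i}c_ky_k$ in the second. The steps
preserve this family of $N$-dimensional spaces, and the Lyapunov exponents on
$H$ have sum $\int\log J\,dP$.

When $D<\infty$, the defect $D-\sum_{k\ne i}c_ky_k$ is preserved by a free step
and annihilated by a capped step. So the exponent on $\R^n/H$ is at most $0$.
The ratio of the defect to $D$ is stationary and tends to zero, so the state
itself lies in $H$ almost surely.

The inverse of a step on $H$ is a nonnegative matrix in suitable coordinates.
If $D=\infty$, it is $y_j=y_i'/\nu$ and $y_k=y_k'+y_i'/\nu$. If $D<\infty$, use
the coordinates $z_k=D+y_k$, $k\ne i$. The inverse is then
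\[
 z_k=z_k'\quad(k\ne i,j),\qquad
 z_j=\frac{\sum_{k\ne j}c_k'z_k'}{1+\sum_{k\ne j}c_k'}.
\]
The product of $L$ such inverses maps the state at time $L$, a positive vector,
to the initial state. Its entries are therefore at most the largest initial
coordinate divided by the smallest coordinate at time $L$. By recurrence this
quotient is $e^{-(\chi+o(1))L}$ along a sequence of times. Consequently all $N$
exponents on $H$ are at least $\chi$.

Let $F$ be the induced map on the points $\pi=y/|y|$ if $D=\infty$, or
$\pi=y/D$ otherwise. Its branches are projective maps, smooth near the compact
sets on which they apply. The exponents of their derivatives along the path are
the linear exponents minus $\chi$, with one zero omitted. The positive ones
thus add up to the right side of \eqref{eq:ruelle}. The label is a function of
$\pi$, so $h(P)\le h(F)$, where the entropy of $F$ refers to the law of $\pi$.

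It remains to justify Ruelle's inequality~\cite{ruelle} for $F$, since this law
may charge the boundaries between branches. For a linear map $M$, let
$\norm{\wedge M}\ge1$ be the largest norm of its exterior powers. Fix $L$.
Among the finitely many branches of $F^L$ that apply at $\pi$, let $b(\pi)$
minimize $\norm{\wedge dF^L_b(\pi)}$. Let $\mathcal Q$ be a fine dyadic grid.
Given $b(\pi)$ and the cell of $\pi$, the point $F^L\pi$ lies in one of at most
$C_n\norm{\wedge dF^L_b(\pi)}$ cells. Hence
\[
 h(F^L,\mathcal Q)\le \mathsf H(b\mid\mathcal Q)+\log C_n
 +\int\log\norm{\wedge dF^L_b}\,dP,
\]
where $\mathsf H$ is conditional entropy. As the mesh tends to zero,
$\mathsf H(b\mid\mathcal Q)\to0$ and the left side tends to $Lh(F)$. Replacing
$b$ by the branch that the path follows can only increase the integral. Divide
by $L$ and let $L\to\infty$. By the multiplicative ergodic theorem, $h(F)$ is
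at most the sum of the positive exponents. This proves \eqref{eq:ruelle}.
\end{proof}

\section{Regular Orbits and Superlinear Convergence}
\label{sec:main}

\begin{theorem}[Nonquadratic superlinear convergence]\label{thm:main}
Let $2\le n<2m$. Let $f$ be $C^4$ near its stationary point $0$ and satisfy
\textup{(H1)}. Assume \textup{(H2)}, unless $n=2$ or $2m=n+1$. There are
$\gamma=\gamma(m,n)>0$ and a set of initial points of density one at $0$ from
which CSD converges to $0$ with
\begin{equation}\label{eq:main}
 \norm{x_{m(\ell+1)}}\le\exp(-e^{\gamma\ell})\,\norm{x_{m\ell}}
 \qquad\text{for all large }\ell.
\end{equation}
In particular, the cycle boundaries converge $Q$-superlinearly, and the full
sequence satisfies $\norm{x_t}\le\exp(-ce^{\gamma t/m})$ for some $c>0$ and all
large $t$.
\end{theorem}

Take $\delta$ and $\gamma$ from Lemma~\ref{lem:count}, and put
$R_\ell=Re^{2\gamma\ell}$ with $R$ large. An orbit $z^0,z^1,\dots$ of the cycle
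map is \emph{regular} if $z^\ell$ is $R_\ell$-regular for every $\ell$. The
quantity
\[
 E(z)=D-\frac{|y|}{2m-n}
\]
is conserved by free model steps. A \emph{slice} is a set on which $E$ and the
leading index $i$ are fixed. It carries Lebesgue measure in the coordinates
$(y_k)_{k\ne i}$. Summing over $i$ and integrating over $E$ recovers Lebesgue
measure on $\R^n$.

A Borel set $B\subset\R^n$ is \emph{$K$-thin} if, in every slice and for every
$X\ge1$, the set $B\cap\{|y|\le X\}$ has measure at most $KX^s$. Translation
along $\one$ preserves this property. We show that irregular orbits start in a
thin set, and that the quadratic dynamics spreads its mass away from every thin
set.

\begin{lemma}[Irregular orbits]\label{lem:thin}
Fix $R$ sufficiently large. Let $B$ be the set of $z$ with $E(z)\ge0$ and
$\max_ky_k\le D$ whose orbit is not regular for some choice of the signs of
$\xi$. Then $B$ is $K$-thin for some $K$.
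\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Fix the signs and a slice with $E\ge0$. Consider the orbits from this slice
that are regular at times $0,\dots,L-1$.

If $2m=n+1$, all these cycles are free. Indeed, a free cycle changes $E$ by
$O(1)$, so inductively $E(z^\ell)\ge-C\ell$. Since $\nu-1=N\ge2$, at time
$\ell$ we have
\[
 V-U=D-Ny_j+O(1)=E+|y|-Ny_j+O(1)\ge R_\ell-C(\ell+1)>0.
\]
Thus Lemma~\ref{lem:cycle} applies to each of these cycles in all cases.

\emph{Step 1: the Jacobian.} Set $c^0=(2m-n)^{-1}\one$, which describes the
tangent space of the slice. Update $c^\ell$ by \eqref{eq:c}, using the indices
and types of the actual orbit, and use the labels $\Lambda(i,j)=(j-i)\bmod n$.
The label word then determines the leading indices. A regular cycle satisfies
\eqref{eq:model}, the inequality defining its type, and $\max_ky_k\le D$ up to
errors $O(1)$, while $|y|\ge R$. Every limit of its records as $R\to\infty$
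thus lies in $\Gamma$. For large $R$ the orbit is therefore a $\delta$-path.

The derivative of cycle $\ell$ differs from that of the model step by
$O(e^{-R_\ell})$. The update \eqref{eq:c} is nonexpansive in the maximum norm,
because $N<\nu$. By induction, the image of the tangent space of the slice is a
hyperplane whose coefficients are within $C\sum_\ell e^{-R_\ell}$ of those of
$c^\ell$. Hence
\begin{equation}\label{eq:jac}
 \Bigl|\det\frac{\partial y^L}{\partial y^0}\Bigr|
 \ge e^{-\epsilon_RL}J_0\cdots J_{L-1},
 \qquad\epsilon_R\to0\text{ as }R\to\infty.
\end{equation}
We take $R$ so large that $\epsilon_R\le\gamma$.

\emph{Step 2: two orbits with the same word.} Let $\Delta$ denote the
difference between two such orbits; their types may differ. Let
$\varepsilon_\ell$ bound the differences of their error terms in
\eqref{eq:cycle}. We claim that at each time $\ell\le L$,
\begin{equation}\label{eq:graph}
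 \Delta D=\sum_{k\ne i}\hat c_k\Delta y_k+d_\ell
 \qquad\text{with some }\hat c_k\in[0,1]\text{ and }
 |d_\ell|\le C\sum_{q<\ell}\varepsilon_q.
\end{equation}
This holds at time $0$. The difference of two values of $\min\{U,V\}$ is a
convex combination of $\Delta U$ and $\Delta V$. So, for some
$\vartheta\in[0,1]$ and with $\hat p=1+\sum_{k\ne i}\hat c_k$,
\begin{align*}
 \Delta y_i'&=\vartheta\nu\Delta y_j+(1-\vartheta)\Delta D'
 +O(\varepsilon_\ell),\\
 \Delta D'&=\sum_{k\ne i,j}\hat c_k\Delta y_k'+\hat p\Delta y_j+d_\ell
 +O(\varepsilon_\ell).
\end{align*}
Eliminating $\Delta y_j$ gives
\[
 \bigl(\vartheta\nu+(1-\vartheta)\hat p\bigr)\Delta D'
 =\vartheta\nu\Bigl(\sum_{k\ne i,j}\hat c_k\Delta y_k'+d_\ell\Bigr)
 +\hat p\Delta y_i'+O(\varepsilon_\ell).
\]
Since $1\le\hat p\le\nu$, this is \eqref{eq:graph} at time $\ell+1$.

\emph{Step 3: injectivity.} Suppose also that $\Delta y^L=0$, and put
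$M_\ell=\max_k|\Delta z_k^\ell|$. Then $M_L=|d_L|$. By \eqref{eq:graph},
$\Delta z_i$ is a convex combination of $d_\ell$ and the $\Delta z_k$ with
$k\ne i$. The latter change by at most $\varepsilon_\ell$ in cycle $\ell$. Thus
$M_\ell\le\max\{M_{\ell+1}+\varepsilon_\ell,|d_\ell|\}$, and
\[
 M:=\max_{\ell\le L}M_\ell\le C\sum_{\ell<L}\varepsilon_\ell.
\]
Taking $\varepsilon_\ell=Ce^{-R_\ell}$ gives $M\le1$. The two orbits then have
the same types, hence the same signs. By convexity of the regular regions and
the gradient bound in Lemma~\ref{lem:cycle}, we may now take
$\varepsilon_\ell=Ce^{-R_\ell}M$. For large $R$ this forces $M=0$. So
$y^0\mapsto y^L$ is injective for each word.

\emph{Step 4: the first failure.} Fix a word of length $L\ge1$. Let $S$ be the
set of endpoints $y^L$ for which $z^L$ is not $R_L$-regular. The last condition
in \eqref{eq:regular} holds by Lemma~\ref{lem:cycle}, and $|y^L|\ge1$. Hence
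$S$ is covered by boundedly many subsets, on each of which one of
\[
 y_j<R_L,\qquad |y_k-y_j|<R_L,\qquad |(\nu-1)y_j-D|\le CR_L
\]
holds with fixed distinct nonleading indices $j,k$. Each subset meets every
line parallel to the $y_j$-axis in a set of diameter $O(R_L)$. For the third
inequality this follows from \eqref{eq:graph}, since $\nu-1-\hat c_j\ge1$.
Therefore $S\cap\{|y|\le Y\}$ has measure at most $CR_LY^{N-1}$. As $s>N-1$,
summing over dyadic $Y$ gives
\[
 \int_S|y|^{-s}\,dy\le CR_L.
\]
Change variables using Step~3 and \eqref{eq:jac}, and sum over words. The
initial points with $|y^0|\le X$ that first fail at time $L$ have measure at
most
\[
 CR_L\,e^{\gamma L}X^sZ_L(\delta)\le CRX^se^{-\gamma L}.
\]
Those that fail at time $0$ have measure at most $CRX^{N-1}$, by the same
covering. Summing over $L$ and over the signs proves the lemma.
\end{proof}

\begin{lemma}[Quadratic stage]\label{lem:quadratic}
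Run CSD on $\frac12\sum_k\lambda_ku_k^2$ from a uniformly random point of the
unit ball, and put $z_k=-\log|u_k|$. For each $K$,
\[
 \sup\{\Prob(z^L\in B):B\text{ is $K$-thin}\}\longrightarrow0
 \qquad(L\to\infty).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $\omega_k$ be proportional to $\lambda_k^2u_k^2$ with $\sum_k\omega_k=1$,
and put $\mu=\sum_k\omega_k\lambda_k$. A cycle gives
$z_k'=z_k-m\log|1-\lambda_k/\mu|$. Label it $k$ if
$\lambda_k<\mu<\lambda_{k+1}$. Gu~\cite[Lemma~5.1]{gu} proves that on each of
these $N$ regions the induced map of $\R^n/\R\one$ is injective, with absolute
Jacobian $\nu$, and that almost every orbit stays in their union. The map of
$z$ commutes with translation along $\one$, so it has the same properties. Both
$z^0$ and $y^0$ have bounded densities. Hence $y^\ell$ has density at most
$C(N/\nu)^\ell$. By the Borel--Cantelli lemma, $y^\ell$ almost surely visits any
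given set of finite measure only finitely often.

Let $g=g(y)\ge0$ be the least number such that
$|\mu-\lambda_k|\ge e^{-g}(1-\omega_k)$ for all $k$. We also have
$|\mu-\lambda_k|\le C(1-\omega_k)$. Since $1-\omega_i\asymp e^{-2y_j}$ and
$1-\omega_k\asymp1$ for $k\ne i$,
\begin{equation}\label{eq:quad}
 z_i'=z_i+2my_j+O(1+g),\qquad z_k'=z_k+O(1+g)\quad(k\ne i).
\end{equation}
This is a free model step up to $O(1+g)$.

Suppose that $g>\tau$ because of the index $k$, and let $\omega_q$ be the
largest weight with $q\ne k$. Then
\[
 \Bigl|\lambda_q-\lambda_k+\sum_{q'\ne q,k}
 \frac{\omega_{q'}}{\omega_q}(\lambda_{q'}-\lambda_k)\Bigr|\le Ne^{-\tau}.
\]
For large $\tau$, with the other coordinates fixed, this confines $z_q$ to an
interval of length $O(e^{-\tau})$. Hence $\{|y|\le X,\ g>\tau\}$ has measure at
most $CX^Ne^{-\tau}$ for $X\ge1$ and $\tau\ge0$. Summing over dyadic $X$ shows
that
\[
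 W=\{|y|\le M\}\cup\{g>n\log|y|\}
\]
has finite measure for every $M\ge1$.

Attach to the orbit the model data $D=\infty$, $c=(2m-n)^{-1}\one$, and the free
type. Let $\Lambda(i,j)=i$ for $j>i$ and $\Lambda(i,j)=i-1$ for $j<i$. If
$|y|\to\infty$ and $y/|y|$ tends to an untied vector, then $\mu\to\lambda_i$
from the side of $\lambda_j$, so the label is eventually $\Lambda(i,j)$.
Together with \eqref{eq:quad}, this shows that for large $M$ an orbit outside
$W$ is a $\delta$-path.

Given $\epsilon>0$, choose $\ell_1$ and $M_1$ so that the event
\[
 G=\{y^\ell\notin W\text{ for all }\ell\ge\ell_1,\ \norm{z^{\ell_1}}\le M_1\}
\]
has probability at least $1-\epsilon$. Constants may now depend on $\epsilon$.
On $G$, $|y^\ell|$ grows at most exponentially, so $g(y^\ell)=O(\ell)$ for
$\ell\ge\ell_1$. By \eqref{eq:quad}, $|E(z^L)|\le CL^2$ for $L>\ell_1$.

For each word $w$ of length $L$ occurring on $G$, let $X_w$ be the supremum of
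$|y^L|$ over the orbits in $G$ with that word. Then
$\sum_w\nu^{-L}X_w^s\le CZ_{L-\ell_1}(\delta)$. Each word contributes at most
$C\nu^{-L}$ to the density of $z^L$. For a $K$-thin set $B$ we conclude that
\[
 \Prob(z^L\in B)\le\epsilon+CKL^2\sum_w\nu^{-L}X_w^s
 \le\epsilon+CKL^2e^{-4\gamma L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $n\ge3$. Take $B$ and $K$ from Lemma~\ref{lem:thin}. Given
$\epsilon>0$, fix $L$ so that the supremum in Lemma~\ref{lem:quadratic} is below
$\epsilon$. Let $x_0=ru$ with $u$ uniform in the unit ball, and let $z^L(r)$ be
the logarithmic coordinates after $L$ cycles on $f$.

Consider the open set of full measure on which the quadratic orbit of $u$ has
no zero component through cycle $L$. There, by \eqref{eq:alpha}, the map
$u\mapsto z^L(r)+(\log r)\one$ converges locally in $C^1$ to its quadratic
counterpart as $r\to0$. The limit is a local diffeomorphism. By change of
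variables, the corresponding laws converge in total variation.

Since $B+(\log r)\one$ is $K$-thin, it follows that
$\Prob(z^L(r)\in B)\le\epsilon+o(1)$. The same convergence shows that
$E\ge0$ and $\max_ky_k\le D$ hold at $z^L(r)$ with probability $1-o(1)$. Hence
the orbit of $z^L(r)$ is regular with probability at least $1-\epsilon-o(1)$.
For such an orbit, Lemma~\ref{lem:cycle} gives
\[
 D_{\ell+1}-D_\ell\ge Re^{2\gamma(\ell-L)}-C\qquad(\ell\ge L),
\]
which implies \eqref{eq:main}. As $\epsilon$ was arbitrary, the density is one.

Now let $n=2$. At a cycle boundary let $v=\nabla f(u)$, with
$|v_i|\ge|v_j|$, and put $\omega=|v_j/v_i|+\norm v$. Suppose that $\omega$ is
small. By \eqref{eq:alpha}, $1-\alpha\lambda_i=O(\omega)$. The gradients in the
cycle satisfy $v_k^{q+1}=(1-\alpha\lambda_k)v_k^q+O(\norm{v^q}^2)$, so
$\norm{v^1}\le C\omega\norm v$. Orthogonality of $v^1$ and $v$ gives
$|v_i^1|\le\omega|v_j^1|$. Unless the method has terminated, the remaining
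$m-1\ge1$ updates give $|v_j^m|\asymp|v_j^1|$ and
$|v_i^m|\le C\omega^2|v_j^1|$. Therefore
\[
 \omega'\le C\omega^2,\qquad \norm{v'}\le C\omega\norm v.
\]
Once $\omega$ is below a fixed threshold, \eqref{eq:main} holds for any
$\gamma<\log2$. On the quadratic model, each cycle raises the modulus of the
ratio of the gradient components to the power $1-2m$~\cite[Section~3]{lw}. So
$|v_j/v_i|\to0$ there for almost every initial direction. Fixing a large number
of cycles and letting $r\to0$, we see that the threshold is reached with
probability tending to one.

The bound for the full sequence follows from \eqref{eq:main} and
$\norm{x_{t+1}}\le C\norm{x_t}$.
\end{proof}

\begin{remark}
The case $2m=n+1$ includes $m=2$, $n=3$. Thus using each exact step twice gives
the conclusion of Theorem~\ref{thm:main} for every $C^4$ function of three
variables that satisfies (H1).
\end{remark}

\section{Sharp Rates and a Cubic Counterexample}
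\label{sec:rates}

The cap in \eqref{eq:cycle} limits what a cycle can gain. For long cycles it
eventually acts every time, and then it determines the rate.

\begin{proposition}[Quadratic rate in $n-1$ cycles]\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:main}, let $n\ge3$. There are $C>0$ and
a set of initial points of density one at $0$ on which
\begin{equation}\label{eq:lower}
 \norm{x_{m(\ell+n-1)}}\ge C^{-1}\norm{x_{m\ell}}^2
 \qquad\text{for all large }\ell.
\end{equation}
If $m\ge2n^2$, the set can be chosen so that also
$\norm{x_{m(\ell+n-1)}}\le C\norm{x_{m\ell}}^2$ for all large $\ell$, and
\begin{equation}\label{eq:exponent}
 \lim_{t\to\infty}\frac{\log(-\log\norm{x_t})}{t}=\frac{\log2}{m(n-1)}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Consider a regular orbit. Some index $k$ does not lead at any of the times
$\ell,\dots,\ell+N-1$. Hence
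\begin{equation}\label{eq:double}
 D_{\ell+N}\le z_k^\ell+C\le2D_\ell+C.
\end{equation}
Together with the proof of Theorem~\ref{thm:main}, this gives \eqref{eq:lower}.

Let $m\ge2n^2$. Every index leads infinitely often, since otherwise its
coordinate would grow at most linearly, while $D_\ell$ grows exponentially.
Arrange the indices in a queue, in the order in which they will next lead. A
cycle moves the head $i$ to one of the $N$ later positions.

A capped cycle moves it to the last position. Indeed, such a cycle has
$(\nu-1)y_j\ge D$. For $k\ne i$ we have $z_k'\le2D+C$, and so
$z_i'-z_k'\ge2y_j-C\ge D/\nu$. Until $i$ or $k$ leads, each later cycle lowers
the gap $y_k$ by at least $R-C$. There are thus $O(1+D/R)$ such cycles, and each
changes $z_i-z_k$ by $O(1)$. Since $D\ge R$, the index $k$ leads first when $R$
is large.

Suppose that the $n$ cycles $\ell,\dots,\ell+N$ are all capped. The queue at
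time $\ell+n$ then equals the queue at time $\ell$, and \eqref{eq:cycle} gives
\[
 D_{\ell+n}=2D_{\ell+1}+O(1),\qquad D_{\ell+n+1}=2D_{\ell+2}+O(1).
\]
At any time $q$ we have $U-V=(\nu-1)D_{q+1}-\nu D_q+O(1)$. Its value at time
$\ell+n$ is therefore twice its value at time $\ell+1$, up to $O(1)$, and is
positive. By induction all later cycles are capped, and $D_{q+N}=2D_q+O(1)$ for
$q>\ell$. This is the asserted two-sided bound. It implies $D_q\asymp2^{q/N}$.
Within a cycle, $C^{-1}\norm{x_{m(q+1)}}\le\norm{x_t}\le C\norm{x_{mq}}$, and
\eqref{eq:exponent} follows.

It remains to show that the regular orbits without $n$ consecutive capped cycles
start in a null subset of each slice. This subset can then be added to $B$ in
the proof of Theorem~\ref{thm:main}. Fix the signs and a bounded part of a
slice. If such an orbit has $F$ free cycles among its first $L$, then
$F\ge(L-N)/n$. There are at most $n^{F+1}$ type sequences, and by the queue rule
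at most $N!\,N^F$ label words for each.

A capped step following a capped step has $J=2$, and there are at most $F+1$
capped runs. So $J_0\cdots J_{L-1}\ge\nu^F2^{L-2F-1}$. By \eqref{eq:double} and
\eqref{eq:regular}, $y^L$ lies in a set of measure $O(2^L)$. By Step~3 of
Lemma~\ref{lem:thin} and \eqref{eq:jac}, the initial points in question have
measure at most
\[
 Ce^{\epsilon_RL}\sum_{F\ge(L-N)/n}\Bigl(\frac{4nN}{\nu}\Bigr)^F.
\]
Since $\nu\ge4n^2-1>4nN$, this tends to zero as $L\to\infty$ if $R$ is large
enough.
\end{proof}

\begin{remark}
By \eqref{eq:lower}, the per-cycle exponent
$\limsup_\ell\ell^{-1}\log(-\log\norm{x_{m\ell}})$ is at most $(\log2)/(n-1)$.
For the quadratic part of $f$, Gu~\cite[Theorem~2.1]{gu} shows that it is almost
everywhere at least
\[
 \min\Bigl\{\frac1{n-1}\log\frac{2m-1}{n-1},\ \frac1{n-2}\Bigr\},
\]
which is strictly larger when $m\ge n$. An arbitrarily small generic cubic term
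therefore lowers the order of convergence in this range. The long-cycle rate is
analogous to the $n$-step quadratic convergence of restarted conjugate
gradients~\cite{cohen}.
\end{remark}

Without (H2), the nonlinear terms can repeatedly force two components to have
comparable size. The method must then separate them again from the beginning.

\begin{proposition}[Failure of doubly exponential convergence]\label{prop:example}
Let $n=m=3$, let $\kappa$ be a sufficiently large constant, and put
\[
 f(u)=\tfrac12(u_1^2+2u_2^2+3u_3^2)+u_1^2(u_1+u_2+\kappa u_3).
\]
There is an open set of initial points, with $0$ in its closure, on which
\[
 \lim_{t\to\infty}\frac{\log(-\log\norm{x_t})}{\sqrt t}=\sqrt{2/3}\,\log5.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Call $(a,v_2a^2,\kappa v_3a^2)$ a \emph{valley point} if $a\ne0$ is small and
$(v_2,v_3)$ is within $1/100$ of $(-165/64,-3/4)$ or of $(-2,0)$. We follow the
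orbit from one valley point to the next. Put $Z=-5\log|a|$, and call
$-\log|u_k|$ the \emph{depth} of $u_k$. Limits are taken as $a\to0$ with
$\kappa$ fixed.

\emph{The first cycle.} Here $\alpha=1+O(a)$, so the first update gives
\[
 u_1=O(a^2),\qquad u_2\sim-(v_2+1)a^2,\qquad u_3\sim-\kappa(2v_3+1)a^2.
\]
Orthogonality of successive gradients then yields
\[
 u_1\sim\bigl[2(v_2+1)(2v_2+1)+3\kappa^2(2v_3+1)(3v_3+1)\bigr]a^3,
\]
and both terms in brackets are positive. Since also
$u_1=a(1-\alpha(1+3a+O(a^2)))$, we have $\alpha=1-3a+O(a^2)$. Each of the next
two updates multiplies $u_1$ by $3a+O(a^2)$, $u_2$ by $-1+o(1)$, and $u_3$ by
$-2+o(1)$. After the cycle, $u_1$ has depth $Z+O(1)$, while $u_2$ and $u_3$ have
depth $2Z/5+O(1)$. The quantity $S=\lvert\log|3u_3/(2u_2)|\rvert$ has a value
$S_0$ within an absolute constant of $\log\kappa$. Fix $\kappa$ so that
$|S_0/\log\kappa-1|\le1/100$.

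\emph{Separation of the pair.} Suppose that an integer $T$ satisfies
\begin{equation}\label{eq:window}
 0.28\le5^T(\log\kappa)/Z\le0.30.
\end{equation}
Then $T=O(\log Z)$. Put $A=\max\{|u_2|,|u_3|\}$. As long as $u_1=o(A)$, the
stepsize differs by $O(u_1^2/A^2)$ from that of the quadratic in $(u_2,u_3)$.
An update multiplies $u_1$ by a factor in $[1/3,3/4]$, and sends $u_k$ to
$(1-\alpha k)u_k+O(u_1^2)$ for $k=2,3$. The two-eigenvalue recurrence
of~\cite{lw} and induction now show that after $q\le T$ further cycles,
$S_q=5^q(S_0+o(1))$ and the three depths are
\[
 \tfrac25Z+\tfrac14S_q,\qquad \tfrac25Z+\tfrac54S_q,\qquad Z,
\]
each up to $O(\log Z)$; the last is that of $u_1$. Indeed,
$0.27Z\le S_T\le0.31Z$, so the second depth stays below $0.79Z$. The terms
involving $u_1$ therefore cause relative errors $O(e^{-cZ})$ in these cycles.

\emph{Return to the valley.} In the next cycle, the largest component $u_k$ has
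$1-\alpha k=O(e^{-2S_T})$. Its linear remnant $(1-\alpha k)^3u_k$ has depth at
least $\frac25Z+\frac{25}4S_T-O(\log Z)>2.05Z$. In the cycle after that, the
other member of the pair is the largest component, at a depth $Q<0.788Z$. Its
multiplier is $O(u_1^2e^{2Q})$, so its remnant has depth at least
$6Z-5Q-O(\log Z)>2.05Z$. Both remnants are $o(u_1^2)$.

In these two cycles, $v_2=u_2/u_1^2$ and $v_3=u_3/(\kappa u_1^2)$ are updated by
\[
 v_k\longmapsto\frac{(1-\alpha k)v_k-\alpha}{(1-\alpha+o(1))^2}.
\]
Up to $o(1)$, the cycle with $\alpha\to1/2$ thus sets $v_2=-2$, and the cycle
with $\alpha\to1/3$ sets $v_3=-3/4$. If $v_2$ is set first, the second cycle
applies $v\mapsto\frac34(v-1)$ to it three times and gives $-165/64$. If $v_3$
is set first, the second cycle applies $v\mapsto-2(v+1)$ to it three times and
gives $0$.

After $T+3$ cycles the orbit is therefore at a valley point with parameter
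$5Z+O(\log Z)$. Replacing $T$ by $T+1$ changes the ratio in \eqref{eq:window} by
a factor $1+O(Z^{-1}\log Z)$, and these errors are summable. So
\eqref{eq:window} persists forever if initially $Z$ is large and the ratio lies
in $(0.285,0.295)$. Such valley points contain an open set accumulating at $0$.
The first $M$ returns take $t\sim3M^2/2$ updates, and during the next return
$\log(-\log\norm{x_t})=M\log5+O(1)$. The stated limit follows.
\end{proof}

\section{Conclusions}

The superlinear convergence of cyclic steepest descent holds for generic smooth
functions throughout the Dai--Fletcher range $n<2m$. The nonlinear terms remain
visible in the limit: they cap the order of convergence, fix it exactly for long
cycles, and in degenerate cases can destroy the doubly exponential rate on an
open set.

Theorem~\ref{thm:main} is local, and it gives density one rather than full
measure. Proposition~\ref{prop:example} shows that one cannot both drop (H2) and
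ask for full measure. Whether either improvement is possible on its own remains
open. We make no claim for $n\ge2m$.

\begin{thebibliography}{99}

\bibitem{cohen} A.~I. Cohen, Rate of convergence of several conjugate gradient
algorithms, \emph{SIAM J. Numer. Anal.} 9 (1972), 248--259.

\bibitem{df} Y.-H. Dai and R. Fletcher, On the asymptotic behaviour of some new
gradient methods, \emph{Math. Program.} 103 (2005), 541--559.

\bibitem{dhsz} Y.-H. Dai, W.~W. Hager, K. Schittkowski, and H. Zhang, The cyclic
Barzilai--Borwein method for unconstrained optimization, \emph{IMA J. Numer.
Anal.} 26 (2006), 604--627.

\bibitem{dl} Y.-H. Dai and L.-Z. Liao, $R$-linear convergence of the Barzilai
and Borwein gradient method, \emph{IMA J. Numer. Anal.} 22 (2002), 1--10.

\bibitem{fmmr} A. Friedlander, J.~M. Mart\'inez, B. Molina, and M. Raydan,
Gradient method with retards and generalizations, \emph{SIAM J. Numer. Anal.} 36
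(1999), 275--289.

\bibitem{gu} R. Gu, Doubly exponential convergence of the cyclic steepest
descent method for strictly convex quadratics in arbitrary dimensions,
arXiv:2609.25800 (2026).

\bibitem{gu2} R. Gu, Superlinear convergence of cyclic gradient methods with
historical Ritz step sizes, arXiv:2610.32705 (2026).

\bibitem{lw} Y. Li and Q. Wang, Convergence of cyclic steepest descent for
quadratics with two distinct eigenvalues, arXiv:2610.15335 (2026).

\bibitem{lw2} Y. Li and Q. Wang, Counterexamples to $R$-superlinear convergence
of cyclic steepest descent, arXiv:2610.00939 (2026).

\bibitem{ruelle} D. Ruelle, An inequality for the entropy of differentiable
maps, \emph{Bol. Soc. Brasil. Mat.} 9 (1978), 83--87.

\bibitem{tsujii} M. Tsujii, Absolutely continuous invariant measures for
expanding piecewise linear maps, \emph{Invent. Math.} 143 (2001), 349--373.

\bibitem{walters} P. Walters, \emph{An Introduction to Ergodic Theory},
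Springer, New York, 1982.

\end{thebibliography}

\end{document}
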